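# Minimum Eigenvalue and Schmidt Rank of an Entangled Pure State Drawn from a Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniformly random complex state of two $N$-level systems, the minimum eigenvalue of the reduced density matrix has an exactly known distribution, with mean $1/N^3$. We determine how far this result extends when the uniform measure is replaced by an exact weighted $t$-design. For $t\le 2N/7$ we construct designs in which the minimum eigenvalue of *every* state is zero. In this range, the largest number of eigenvalues that can vanish in every state is of order $N/t$, and for fixed $t$ it is asymptotic to $N/(\lfloor t/2\rfloor+1)$. For $t\ge N$, the largest Kolmogorov distance from the exact law is of order $\epsilon=[N^3/(t(t+N^2))]^{1/2}$, and the largest probability of a zero eigenvalue is of order $\epsilon^2$. The law therefore holds asymptotically for all $t$-designs if and only if $t/N\to\infty$.

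## I. Introduction

Random pure states are the standard model of typical entanglement, both in quantum information and in chaotic systems. Uniformly random states are costly to prepare, and they are often replaced by ensembles that have only the right low moments. One would like to know which exact results about entanglement survive this replacement.

Let $|\psi\rangle\in\mathbb C^N\otimes\mathbb C^N$, $N\ge2$, be a normalized state with coefficient matrix $X$. The eigenvalues $\lambda=(\lambda_1,\dots,\lambda_N)$ of the reduced density matrix $\rho_A=XX^\dagger$ lie in the probability simplex $\Sigma$. The smallest is denoted by $\lambda_{\min}$, and the number of nonzero ones is the Schmidt rank. An ensemble of such states is:

• **uniform:** if it is invariant under all unitaries of the composite system. The joint probability density function (jpdf) of the eigenvalues is then [1]
$$P(\lambda)\propto\delta\Big(\sum_i\lambda_i-1\Big)\,\Delta(\lambda)^2,\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j).\tag{1}$$

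• **a $t$-design:** if the average of $(|\psi\rangle\langle\psi|)^{\otimes t}$ is exactly that of the uniform ensemble. Here $t\ge1$ is an integer, and the states may carry unequal weights.

We write $\langle\cdot\rangle$ for uniform averages and $\langle\cdot\rangle_\nu$ for averages over a design $\nu$. Majumdar, Bohigas and Lakshminarayan [2] proved that in the uniform ensemble
$$Q_N(x)=\mathrm{Prob}[\lambda_{\min}\ge x]=(1-Nx)^{N^2-1},\qquad 0\le x\le 1/N.\tag{2}$$
This gives $\langle\lambda_{\min}\rangle=1/N^3$, as conjectured by Žnidarič [3]. They also pointed out that a vanishing $\lambda_{\min}$ reduces the effective dimension of the subsystem. Later work treated unequal dimensions [4]. Tao and Vu [5] showed that the large-$N$ law is universal for independent coefficients, under moment assumptions.

For designs, Liu, Lloyd, Zhu and Zhu [6] showed that an order $t\sim\log N$ already keeps the average of the *largest* eigenvalue within a constant factor of its uniform value. Less is known at the lower end of the spectrum. Approximate designs can have very low Schmidt rank [7], whereas an exact 2-design must contain a state of rank at least $N/2$ (see [8]). Sharp results exist for a single overlap. Hung [9] found how far its distribution can deviate in a design, and Yang, Xiao and Zhu [10] found the largest probability that it vanishes. Those are moment problems in one variable. The moments of $\lambda_{\min}$ are not fixed by the design condition, and all $N$ correlated eigenvalues must be treated together.

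Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We put $Q^\nu(x)=\mathrm{Prob}_\nu[\lambda_{\min}\ge x]$, $P_N=-dQ_N/dx$ and $t'=\lfloor t/2\rfloor$. We prove the following three results.

• **The Schmidt rank.** Let $K(N,t)$ be the largest $r$ such that some $t$-design consists entirely of states of Schmidt rank at most $N-r$. Then
$$K(N,t)\ge\max\Big(1,\frac{N}{120\,t}\Big)\qquad\text{for } t\le 2N/7,\tag{3}$$
$$K(N,t)\le\frac{N+t'}{t'+1}\quad\text{for all }N,t,\qquad\qquad \lim_{N\to\infty}\frac{K(N,t)}{N}=\frac1{t'+1}\quad\text{for fixed }t.\tag{4}$$
Thus $K\asymp N/t$ for $t\le2N/7$. This range is optimal up to a constant factor: for $t\ge N$ one has $\langle\det\rho_A\rangle_\nu>0$, and so $K=0$.

• **The average at low order.** For $t\le N/40$ there is a $t$-design in which every state has $\lambda_{\min}\ge c/(Nt^2)$. Conversely, every $t$-design satisfies
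$$\langle\lambda_{\min}\rangle_\nu\le\frac{C}{N\min(t,N)^2}.\tag{5}$$

• **The distribution at high order.** Let $t\ge N$ and $\epsilon=\sqrt{N^3/(t(t+N^2))}$. With suprema taken over all $t$-designs,
$$\sup_\nu\,\mathrm{Prob}_\nu[\lambda_{\min}=0]\asymp\epsilon^2,\tag{6}$$
$$\sup_\nu\,\sup_x|Q^\nu(x)-Q_N(x)|\asymp\epsilon.\tag{7}$$
Moreover, $|N^3\langle\lambda_{\min}\rangle_\nu-1|\le C\sqrt\epsilon$ for every such design.

A $t$-design is also a design of every lower order. Hence the left side of Eq. (7) tends to zero along a sequence of pairs $(N,t)$ exactly when $t/N\to\infty$.

The constructions use three known tools: the lifting of quadrature rules to random matrix ensembles [11], particle–hole duality [12], and a topological argument of Kane [13]. The additional observation is that the holes are few, so their distribution can be changed substantially without affecting any moment of low degree. The upper bounds use sandwiching polynomials, as in the Chebyshev–Markov inequalities and in work on bounded independence [14].

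Section II reduces the problem to one about spectra. Sections III and IV treat low and high orders, and Section V concludes. Two estimates are proved in the appendices.

## II. A Design of a Bipartite System

We say that two random vectors in $\mathbb R^N$ *match to degree $t$* if they give the same average to every symmetric polynomial of degree at most $t$.

**From spectra to states:** A symmetric polynomial of degree at most $t$ in $\lambda$ is a polynomial of degree at most $t$ in $|\psi\rangle\langle\psi|$. So the spectrum of a $t$-design matches the jpdf (1) to degree $t$.

Conversely, let $\lambda\in\Sigma$ match (1) to degree $t$. Put $X=U\,\mathrm{diag}(\sqrt{\lambda_i})\,V$, with independent Haar unitaries $U,V$. Averaging a polynomial of bidegree $(t,t)$ in $(X,\bar X)$ over $U,V$ gives a polynomial of degree $2t$ in the $\sqrt{\lambda_i}$ that is invariant under permutations and sign changes. This is a symmetric polynomial of degree $t$ in $\lambda$, so $X$ is a $t$-design (compare [15]).

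By Tchakaloff's theorem [16], any design can be replaced by a finite weighted subset of its states while preserving the probability of a given event. All our examples can therefore be taken finite.

**Removing the trace constraint:** The *$k$-point ensemble* of a positive measure $w$ on $\mathbb R$ is the probability measure proportional to $\Delta(y)^2\prod_{i=1}^k dw(y_i)$. The Wishart ensemble is the $N$-point ensemble of $e^{-y}dy$ on $[0,\infty)$. It is the law of $y=G\lambda$, where $\lambda$ has jpdf (1) and $G$ is an independent Gamma variable of shape $N^2$. We also use $\langle\cdot\rangle$ for Wishart averages.

If $\lambda$ comes from a $t$-design, then $G\lambda$ matches the Wishart ensemble to degree $t$. Conversely, suppose that $y\in[0,\infty)^N$ matches the Wishart ensemble to degree $t$, and write $|y|=\sum_i y_i$. Reweight its law by $|y|^t/\langle G^t\rangle$ and put $\lambda=y/|y|$. Since $|y|^tp(y/|y|)$ is a polynomial of degree $t$ whenever $\deg p\le t$, this $\lambda$ is the spectrum of a $t$-design.

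We will need the bound
$$\Big\langle\sum_i y_i^k\Big\rangle=\sum_{j<N}\int_0^\infty y^kL_j(y)^2e^{-y}dy\le N\,[4(N+k)]^k.\tag{8}$$
Here $L_j$ are the Laguerre polynomials, with $L_j(0)=1$. The bound follows by iterating $yL_j=-(j+1)L_{j+1}+(2j+1)L_j-jL_{j-1}$.

**Particles and holes:** The factor $\Delta^2$ has degree $2k-2$ in each variable. This gives the principle behind the cubature rules of [11]:

(M) *In a $k$-point ensemble, the normalization and the averages of polynomials of degree at most $t$ depend only on the moments of $w$ up to order $2k-2+t$.*

Let $w=\sum_{i=1}^nw_i\delta_{x_i}$, with $n=N+m$ distinct nodes and positive weights. Its $N$-point ensemble occupies $N$ nodes and leaves $m$ holes. By [12, Proposition 2], the holes form the $m$-point ensemble of the dual weights
$$v_i\propto\Big[w_i\prod_{j\ne i}(x_i-x_j)^2\Big]^{-1}.$$

**Lemma 1.** *Let $z_1,\dots,z_n$ be real numbers, not necessarily distinct, and let $u_1,\dots,u_n\ge0$. Suppose that*
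$$\sum_iz_i^k=\sum_ix_i^k\quad(1\le k\le t),\qquad \sum_iu_iz_i^k=\sum_iv_ix_i^k\quad(0\le k\le 2m-2+t).$$
*Choose a set $H$ of $m$ indices with probability proportional to $\Delta(z_H)^2\prod_{i\in H}u_i$. Then $(z_i)_{i\notin H}$ matches the $N$-point ensemble of $w$ to degree $t$.*

*Proof.* A symmetric polynomial of degree at most $t$ is a linear combination of products of power sums, each of total degree at most $t$. The $k$-th power sum of the remaining points is $\sum_iz_i^k-\sum_{i\in H}z_i^k$. The polynomial thus becomes a symmetric polynomial of degree at most $t$ in the $m$ holes. By the first hypothesis, it is the same polynomial for $z$ as for $x$. By the second hypothesis and (M), it has the same average. ∎

A point with $u_i=0$ is never a hole, so it belongs to the spectrum with certainty.

**Laguerre quadrature:** The $n$ Gauss nodes of the weight $y^\alpha e^{-y}$, $\alpha>0$, are the eigenvalues of a tridiagonal matrix. Its diagonal entries are $2j+\alpha+1$ for $0\le j<n$, and its off-diagonal entries are $\sqrt{j(j+\alpha)}$ for $1\le j<n$. Since $j+\alpha/2-\sqrt{j(j+\alpha)}\ge\alpha^2/(8j+4\alpha)$, Gershgorin's theorem places the nodes in
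$$\big[\alpha^2/(4n+2\alpha),\ 4n+2\alpha\big].\tag{9}$$

The Gauss–Radau rule for $e^{-y}dy$ is exact up to degree $2n-2$ [17]. Its nodes $0=x_1<\dots<x_n$ are the zeros of $\omega(y)=yL_n'(y)$, and its weights are $w_i=1/(nL_n(x_i)^2)$. The nonzero nodes are the $n-1$ Gauss nodes of $ye^{-y}$, so $x_i\le4n$. Laguerre's equation gives $\omega'(x_i)=-nL_n(x_i)$. Hence *the dual weights of the Radau rule are all equal*, and we take $v_i=1$.

By exactness, the vectors
$$\mathbf e_j=\Big(\frac{L_j(x_i)}{\sqrt n\,L_n(x_i)}\Big)_{i=1}^n,\qquad 0\le j<n,$$
form an orthonormal basis of $\mathbb R^n$. Each has first coordinate $n^{-1/2}$. We have $\sum_iq(x_i)/\omega'(x_i)=0$ whenever $\deg q\le n-2$. So polynomials of degree at most $d<n$, restricted to the nodes, are orthogonal to $\mathbf e_j$ for $j\le n-2-d$. By a dimension count, they are exactly the span of the last $d+1$ basis vectors. It follows that
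$$\min\Big\{\sum_iq(x_i)^2:\ \deg q\le d,\ q(0)=1\Big\}=\frac n{d+1}.\tag{10}$$

## III. A Design of Low Order

**The upper bound on $K$:** Take the Radau rule with $n=N+t'$ nodes, and let $q$ attain (10) with $d=t'$. For any $t$-design, the number of zero eigenvalues is at most $\sum_iq(G\lambda_i)^2$. The average of this sum equals its Wishart average. By (M), that equals its average in the $N$-point ensemble of the Radau rule, which is at most the sum over all nodes. Therefore
$$\langle\text{number of zero eigenvalues}\rangle_\nu\le\frac{N+t'}{t'+1},$$
which proves the inequality in Eq. (4).

In the rest of this section $m=\lceil t/2\rceil$ and $n=N+m$. By (M), replacing a weight by its $n$-point Gauss or Radau rule preserves its $N$-point ensemble to degree $t$.

**One vanishing eigenvalue:** Let $t\le2N/7$, and take the Radau rule. Put $d=2m-2+t$ and $k=n-1-d$. Since $3m+2t-2\le7t/2\le N$, we have $k\ge n/2$. Define
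$$\gamma=\frac{\sqrt n}{k}\sum_{j<k}\mathbf e_j.$$
Then $\gamma_1=1$ and $\sum_i\gamma_i^2=n/k\le2$, so $|\gamma_i|\le1$ for all $i$. Also, $\gamma$ is orthogonal to all polynomials of degree at most $d$.

Lemma 1 thus applies with $z_i=x_i$ and $u_i=1-\gamma_i$. Since $u_1=0$, the node $x_1=0$ is always occupied. We obtain a $t$-design in which every state has $\lambda_{\min}=0$, so $K\ge1$.

**Moving the nodes:** To produce many zeros we must also change the nodes. The next lemma is a variant of Kane's result [13, Proposition 20].

**Lemma 2.** *Let $\ell$ be a linear functional on real polynomials of degree at most $d$, with $\ell(1)=k$ a positive integer. Let $I$ be a compact interval. Suppose that $\ell(g)>\frac12\int_I|g'|$ for every nonzero such polynomial $g$ that is nonnegative on $I$. Then there are $z_1,\dots,z_k\in I$ such that $\ell(g)=\sum_ig(z_i)$ whenever $\deg g\le d$.*

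*Proof.* Give $V=\ker\ell$ a Euclidean norm. For $f\in V$, let $\eta_f$ be the probability measure on $I$ with density proportional to $e^f$. Its quantiles $z_i(f)$ at the levels $(i-\frac12)/k$ depend continuously on $f$. Their counting function differs from $k$ times the distribution function of $\eta_f$ by at most $\frac12$. Integration by parts gives
$$\sum_if(z_i(f))\ge k\int f\,d\eta_f-\frac12\int_I|f'|=k\max_If-\frac12\int_I|f'|-o(\|f\|)$$
as $\|f\|\to\infty$. The error is uniform, because the unit sphere of $V$ is equicontinuous.

The hypothesis, applied to $g=\max_If-f$, shows that $k\max_If-\frac12\int_I|f'|$ is positive for $f\neq0$. By compactness it is at least a fixed multiple of $\|f\|$. So the continuous map $\Phi:V\to V^*$ given by $\Phi(f)(h)=\sum_ih(z_i(f))$ satisfies $\Phi(f)(f)>0$ on a large sphere. By Brouwer's theorem it has a zero. At that zero, $\sum_i\delta_{z_i}$ agrees with $\ell$ on $V$ and on constants. ∎

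**Fixed order:** Fix $t$ and $0<\vartheta<1/(t'+1)$, and put $r=\lfloor\vartheta n\rfloor$. Choose $Y>4$ with $\vartheta(t'+1)<1-4/Y$. Let $\tilde x_i=x_i/n\in[0,4]$ be the rescaled Radau nodes.

Let $g\ge0$ on $[0,Y]$ have degree at most $t$. By Lukács' theorem [18, Theorem 1.21.1], $g=yq_1^2+(1-y/Y)q_2^2$ with $\deg q_1,\deg q_2\le t'$. Eq. (10) then gives
$$\sum_ig(\tilde x_i)\ge\Big(1-\frac4Y\Big)\frac{n\,g(0)}{t'+1}.$$
So $rg(0)$ is at most a fixed fraction, less than one, of $\sum_ig(\tilde x_i)$.

By (M), this sum is also at least the Wishart average of $\sum_ig(y_i/n)$. The normalized Wishart moments converge to those of the Marchenko–Pastur density on $[0,4]$ [19]. Hence, for large $N$,
$$\sum_ig(\tilde x_i)-rg(0)\ge c'N\max_{[0,Y]}g,$$
where $c'>0$ does not depend on $N$ or $g$.

Let $Z$ be the set of nodes of the $(m+t)$-point Gauss rule of the measure $\sum_i\delta_{\tilde x_i}$. Both $\sum_{z\in Z}g(z)$ and $\int_0^Y|g'|$ are at most $2t\max_{[0,Y]}g$. For large $N$, Lemma 2 therefore applies on $[0,Y]$, with $d=t$, to
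$$\ell(g)=\sum_ig(\tilde x_i)-rg(0)-\sum_{z\in Z}g(z).$$
Join the resulting points to $Z$ and to $r$ zeros, and undo the rescaling. Let $u$ be the Gauss weights on $Z$, and zero on all other points. Lemma 1 gives a $t$-design in which every state has at least $r$ zero eigenvalues. This proves the limit in Eq. (4).

**Growing order:** Let $r\ge0$ be an integer with $N\ge40(r+1)t$. We construct a $t$-design in which *every state has exactly $r$ zero eigenvalues, and all its other eigenvalues are at least $c/(Nt^2)$.*

Two independent complex $N\times N$ Wishart matrices have joint density proportional to $e^{-\mathrm{Tr}(W+W')}$. Put $A=W+W'$ and $W=A^{1/2}TA^{1/2}$. The Jacobian is $(\det A)^N$, so $A$ and $T$ are independent and unitarily invariant. The Wishart spectrum is thus the spectrum of
$$a^{1/2}\,UbU^\dagger\,a^{1/2},\tag{11}$$
where $U$ is a Haar unitary and $a,b$ are diagonal, all three independent. The entries of $a$ form the $N$-point ensemble of $y^Ne^{-y}dy$. Those of $b$ form the $N$-point ensemble of Lebesgue measure on $[0,1]$.

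After averaging over $U$, a symmetric polynomial of degree at most $t$ in the eigenvalues of (11) is symmetric and of degree at most $t$ in each of $a$ and $b$. We may therefore replace each of them by any nonnegative vector that matches it to degree $t$. For $a$ we use the $n$-point Gauss rule. Since $n\le2N$, Eq. (9) puts all entries of $a$ in $[N/10,10N]$.

For $b$ we start from the Gauss–Legendre rule on $[0,1]$, with nodes $x_i=\sin^2(\theta_i/2)$. Its dual weights are $v_i=x_i(1-x_i)$ [18, Eq. (15.3.1)]. Bruns' inequalities [18, Theorem 6.21.2] imply $(i-1)\pi/n\le\theta_i\le i\pi/n$.

Put $d=2m+t\le3t$. Regard a polynomial $g$ of degree at most $d$ as a cosine polynomial in $\theta$, and let $\|g\|=\int_0^\pi|g|\,d\theta$. By the $L^1$ Bernstein inequality [20], the total variation of $g$ is at most $d\|g\|$. Hence
$$\max_{[0,1]}|g|\le2d\|g\|,\qquad \Big|\sum_ig(x_i)-\frac n\pi\int_0^\pi g\,d\theta\Big|\le d\|g\|.$$
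Let $I=[\sin^2(1/(16d)),1]$, which corresponds to $\theta\ge1/(8d)$. If $g\ge0$ on $I$, the first bound gives $\int_0^\pi g\,d\theta\ge\|g\|/2$. For $\ell(g)=\sum_ig(x_i)-rg(0)$ we get
$$\ell(g)-\frac12\int_I|g'|\ge\Big(\frac n{2\pi}-\frac{3d}2-2rd\Big)\|g\|.$$
The bracket is positive, because $n>40(r+1)t>\pi d(4r+3)$.

Lemma 2 now gives $n-r$ points of $I$ which, together with $r$ zeros, have the same first $d$ power sums as the $x_i$. Apply Lemma 1 to these $n$ points, with $u_i=z_i(1-z_i)$. The resulting $b$ has exactly $r$ zero entries, and its other entries lie in $[c/t^2,1]$.

The matrix (11) then has exactly $r$ zero eigenvalues. By the min–max principle the others are at least $cN/t^2$, and the trace is at most $10N^2$. Reweighting and normalizing as in Section II gives the required design. In particular $K\ge\lfloor N/(40t)\rfloor-1$. Together with $K\ge1$, this proves Eq. (3).

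**Average of $\lambda_{\min}$:** The case $r=0$ gives a design with $\lambda_{\min}\ge c/(Nt^2)$ in every state. Appendix B shows that every $t$-design satisfies
$$Q^\nu(x)\le\frac{C}{(N\tau^2x)^2},\qquad\tau=\min(t,N).\tag{12}$$
Integrating this bound, together with $Q^\nu\le1$, proves Eq. (5). Mixtures of designs are designs, so for $t\le N/40$ the possible averages fill an interval from $0$ to a value of order $1/(Nt^2)$.

## IV. A Design of High Order

Throughout this section $t\ge N$ and $\kappa=N^2+t$. We first give the examples and then the matching upper bounds.

**An atom at zero:** Take the $N$-point ensemble of the Radau rule with $n=N+\lceil t/2\rceil$, and form a design as in Section II. Put $F=|y|^t\Delta(y)^2$. At most one variable can vanish, so the probability of a zero eigenvalue is
$$w_1\,\frac{N\int F(0,y_2,\dots,y_N)\prod_{i\ge2}dw(y_i)}{\int F\prod_i dw(y_i)}.$$
By exactness, $dw$ may be replaced by $e^{-y}dy$ in both integrals. The fraction is then the density at zero of $G'\lambda_{\min}$, where $\lambda$ has jpdf (1) and $G'$ is an independent Gamma variable of shape $\kappa$. This density is $P_N(0)/(\kappa-1)$. Using $w_1=1/n$ and Eq. (2), we find
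$$\mathrm{Prob}_\nu[\lambda_{\min}=0]=\frac{N(N^2-1)}{(N+\lceil t/2\rceil)(N^2+t-1)}\ge\frac38\,\epsilon^2.\tag{13}$$
This is the lower bound in Eq. (6).

**Lower bound on the distance:** Call $p$ *admissible* if it is a symmetric polynomial of degree at most $t$, with $p\ge0$ on $\Sigma$ and $\langle p\rangle=1$. Suppose that a positive measure $\sigma$ on $\Sigma$ satisfies $\int p\,d\sigma\le1$ for all admissible $p$. Then $p\mapsto\langle p\rangle-\int p\,d\sigma$ is a positive functional on a subspace of $C(\Sigma)$ containing the constants. By the Hahn–Banach and Riesz theorems, it is integration against a positive measure. Adding that measure to $\sigma$ gives a $t$-design whose spectral law dominates $\sigma$.

To find a suitable $\sigma$, we use the following inequality. If $q\ge0$ on $[0,Y]$ and $\deg q<k$, then
$$q(z)\sqrt{z(Y-z)}\le\frac k2\int_0^Yq,\qquad0\le z\le Y.\tag{14}$$
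This is Bernstein's inequality [20] for the polynomial $\int_0^zq-\frac12\int_0^Yq$.

Put $d=t+2N$, so that $6\le d\le3t$. Let $q\ge0$ on $[0,\infty)$ have degree at most $d$. Applying (14) to $q(y)(1-y/d)^d$ on $[0,d]$ gives
$$\int_0^\infty q(y)e^{-y}dy-c\sqrt{z/d}\;q(z)\ge0,\qquad0<z\le2.$$

Write an admissible $p$ as a homogeneous polynomial of degree $t$. Apply the functional above to $p\Delta^2$ in each variable in turn. Each step preserves nonnegativity in the remaining variables. In the expanded result, every term with two variables equal to $z$ vanishes because of $\Delta^2$. The remaining terms say that the probability measure proportional to $p\Delta^2e^{-|y|}$ has mean eigenvalue density at most $C\sqrt{t/z}$ for $0<z\le2$. Under this measure $y=G'\lambda$, where $\lambda$ has density $pP$ and $G'$ is an independent Gamma variable of shape $\kappa$.

Let $x=1/(2N^3)$ and $\delta=\beta\epsilon$, where the absolute constant $\beta\le\frac12$ is chosen below. There are two cases.

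*Case $t\le\beta^2N^3/2$.* Here $\delta^2\kappa\ge2$, so $|G'/\kappa-1|\le\delta$ with probability at least $\frac12$. Also $\kappa x\le\frac12$. Let $I=[x,(1+\delta)x]$. If $\lambda_{\min}\in I$ and $|G'/\kappa-1|\le\delta$, then $y_{\min}$ lies in a fixed subinterval of $[\kappa x/2,2]$ of length at most $4\delta\kappa x$. The density bound gives
$$\langle p\,\mathbf 1[\lambda_{\min}\in I]\rangle\le C\delta\sqrt{t\kappa x}\le C\beta.$$
Fix $\beta$ so that $C\beta\le\frac12$, and let $\sigma$ be twice the restriction of (1) to $\{\lambda_{\min}\in I\}$. The resulting design at least doubles the probability of this event. Since $P_N\ge cN^3$ on $[0,N^{-3}]$, the probability increases by at least $c\epsilon$.

*Case $t>\beta^2N^3/2$.* Appendix A shows that every admissible $p$ satisfies
$$\varrho_p(x):=\Big\langle p\sum_i\delta(\lambda_i-x)\Big\rangle\le\frac{\kappa}{\sqrt x\,(1-3x)}.\tag{15}$$
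Clearly $P_N(x)\langle p\mid\lambda_{\min}=x\rangle\le\varrho_p(x)$. So we may take $\sigma$ to be the law (1) conditioned on $\lambda_{\min}=x$, multiplied by $\sqrt x(1-3x)P_N(x)/\kappa$. In the resulting design, $\lambda_{\min}$ has an atom of mass at least $cN^{3/2}/\kappa$. This is at least $c\epsilon$, because $\kappa\le Ct$ in the present case.

In both cases $\sup_x|Q^\nu(x)-Q_N(x)|\ge c\epsilon$.

**Preparation for the upper bounds:** Put
$$\Lambda=\min(1,256\,t/N^2),\qquad s_i=\sqrt{N^3\lambda_i},\qquad B=t/\sqrt{N^3\Lambda}.$$
Then $B\asymp1/\epsilon$ and $B\le t$. We may assume that $B$ exceeds a large absolute constant. We need three ingredients.

*(i) A cutoff.* Let $\Omega=\{\lambda_{\max}\le\Lambda\}$. Let $p$ be a symmetric polynomial of degree at most $t$, with $|p|\le CN^22^N$ on the cube $[0,\Lambda]^N$. Chebyshev's bound on the growth of a polynomial outside an interval [20], applied along the ray through $\lambda$, gives
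$$|p(\lambda)|\le CN^22^N(4\lambda_{\max}/\Lambda)^t\qquad\text{outside }\Omega.$$
By Eq. (8) and $\langle G^t\rangle\ge N^{2t}$, every $t$-design has $\langle\lambda_{\max}^t\rangle_\nu\le N(8t/N^2)^t$. If $\Lambda<1$, the complement of $\Omega$ therefore contributes at most $CN^32^N8^{-t}\le C2^{-t}$ to $\langle|p|\rangle_\nu$. If $\Lambda=1$, that complement is empty.

The same holds for the uniform ensemble. Consequently, if $|F|\le1$ and $|F-p|\le q$ on $\Omega$ for two such polynomials $p$ and $q$, then
$$|\langle F\rangle_\nu-\langle F\rangle|\le2\langle q\,\mathbf 1_\Omega\rangle+CB^{-2}.\tag{16}$$

*(ii) Correlations in the uniform ensemble.* The $k$-point correlation function $R_k$ of the rescaled Wishart eigenvalues $\xi_i=Ny_i$ is the Gram determinant [19] of the vectors
$$\mathbf u(\xi)=N^{-1/2}\big(e^{-y/2}L_j(y)\big)_{j<N},\qquad y=\xi/N.$$
From $|e^{-y/2}L_j(y)|\le1$ [18, Eq. (7.21.3)] and $L_j'=-\sum_{i<j}L_i$, we get $|\mathbf u|\le1$ and $|\mathbf u'|\le1$. Therefore
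$$R_k\le1,\qquad R_2(\xi,\xi')\le(\xi-\xi')^2.\tag{17}$$
Now $\sqrt{\xi_i}=s_i\sqrt{G/N^2}$, and $G\le N^2$ with probability at least $\frac12$. Suppose that $\Phi\ge0$ does not decrease when all its arguments are multiplied by a common factor in $(0,1]$. Then
$$\langle\Phi(s)\rangle\le2\langle\Phi(\sqrt\xi)\rangle.\tag{18}$$

*(iii) Approximation in one variable.* Fix $x\in[0,1/N]$. Put $a=\sqrt{N^3x}$ and $\chi=\mathbf 1_{[0,x)}$. For every integer $d\ge1$ there are polynomials $f_d,h_d$ of degree at most $d$ such that $h_d(x)\ge1$ and, on $[0,\Lambda]$,
$$0\le f_d\le1,\qquad|\chi-f_d|\le h_d\le C\Big(1+\frac dtB\,|s-a|\Big)^{-20},\qquad s=\sqrt{N^3\lambda}.\tag{19}$$

To construct them, write $\lambda=\Lambda\sin^2(\theta/2)$ and $x=\Lambda\sin^2(\alpha/2)$ with $\alpha\in[0,\pi]$. Let $E(\theta)=(1+d\,\mathrm{dist}(\theta,2\pi\mathbb Z))^{-20}$. Let $J$ be the Jackson kernel of unit integral proportional to $[\sin(l\theta/2)/\sin(\theta/2)]^{22}$, with $l=\lfloor d/11\rfloor+1$. It has degree at most $d$, and $\int J/E\le C_0$ for an absolute constant $C_0\ge1$.

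The inequalities $E(\theta)E(\varphi)\le E(\theta-\varphi)\le E(\theta)/E(\varphi)$, together with Jensen's inequality, give $E/C_0\le J*E\le C_0E$. For $\theta\in[0,\pi]$ we also have
$$|\chi(\theta-\varphi)-\chi(\theta)|\le\frac{E(\theta-\alpha)}{E(\varphi)},\qquad E(\theta+\alpha)\le E(\theta-\alpha),\qquad|\theta-\alpha|\ge\frac Bt|s-a|.$$
So we may take
$$f_d=J*\chi,\qquad h_d(\theta)=C_0^2\big[(J*E)(\theta-\alpha)+(J*E)(\theta+\alpha)\big].$$
These are even trigonometric polynomials, hence polynomials in $\lambda$.

**Upper bound on the atom:** Take $x=0$ in (iii). Apply (16) with $F=\mathbf 1[\lambda_{\min}=0]$, $p=0$ and $q=\sum_ih_t(\lambda_i)$. By Eqs. (17)–(19),
$$\langle q\,\mathbf 1_\Omega\rangle\le C\int_0^\infty(1+Bs)^{-20}s\,ds\le CB^{-2}.$$
This completes the proof of Eq. (6).

**Upper bound on the distance:** We have $Q_N(x)\le e^{-a^2/2}$. Both $Q_N$ and $Q^\nu$ are nonincreasing and vanish for $x>1/N$. It therefore suffices to treat $x\le1/N$ with $a^2\le2\log B$.

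Put $k=\lceil\sqrt B\rceil$. We use a coarse pair $(f,h)$ from (19), with $d=\lfloor t/(2k)\rfloor$, and a fine pair $(\tilde f,\tilde h)$, with $d=\lfloor t/2\rfloor$. From now on a subscript $i$ on these functions means evaluation at $\lambda_i$.

Let $F=\prod_i(1-\chi_i)=\mathbf 1[\lambda_{\min}\ge x]$. Put $\Pi=\prod_j(1-f_j)$ and $\Pi_i=\prod_{j\ne i}(1-f_j)$. Taylor's formula for the product gives, on $\Omega$,
$$\Big|F-\Pi+\sum_i(\chi_i-f_i)\Pi_i\Big|\le\sum_{i<j}h_ih_j.$$

Let $\hat\Pi$ and $\hat\Pi_i$ be the parts of $\Pi$ and $\Pi_i$ of degree less than $k$ in the $f_j$. Let $e_k$ be the $k$-th elementary symmetric function of the $f_j$, and $e_{k,i}$ the same with $f_i$ omitted. Bonferroni's inequalities give $|\Pi-\hat\Pi|\le e_k$ and $|\Pi_i-\hat\Pi_i|\le e_{k,i}$. Hence $|F-p|\le q$ on $\Omega$, where
$$p=\hat\Pi-\sum_i(\tilde f_i-f_i)\hat\Pi_i,$$
$$q=\sum_i\tilde h_i\hat\Pi_i+\sum_{i<j}h_ih_j+e_k+\sum_i(h_i+2\tilde h_i)e_{k,i}.$$
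Both polynomials have degree at most $t$ and obey the bound required in (i).

To estimate $q$, define
$$\zeta(s)=(1+\sqrt B\,|s-a|)^{-10},\qquad\phi(s)=\Big(\frac{1+a}{1+s}\Big)^5,$$
and write $\zeta_i=\zeta(s_i)$, $\phi_i=\phi(s_i)$. On $[0,\Lambda]$ we have $h,\tilde h\le C\zeta^2$ and $f,h,\tilde h\le C\phi$.

Label the smallest eigenvalue by $1$. For $i\ne1$ we claim that $\tilde h_i\Pi_i\le C\zeta_1\zeta_i$. If $s_1<a$, this follows from $\Pi_i\le1-f_1\le h_1$. If $s_1\ge a$, it follows from $\zeta_i\le\zeta_1$. So on $\Omega$,
$$q\le\tilde h_1+C\sum_{i<j}\zeta_i\zeta_j+\Big[e_k+\sum_i(h_i+3\tilde h_i)e_{k,i}\Big].\tag{20}$$

We bound the three terms in turn. By the exact law (2), the density of $s_1$ is at most $2se^{-s^2/2}\le2$. The first term thus contributes at most $C/B$ to $\langle q\,\mathbf 1_\Omega\rangle$.

For the second term, $\zeta_i\zeta_j\le\phi_i\phi_j(1+\sqrt B|s_i-s_j|)^{-5}$, and (18) applies to the right side. By (17), the contribution is at most
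$$C\int_0^\infty\!\!\int_0^\infty\frac{\phi(s)\phi(s')\,ss'(s+s')^2(s-s')^2}{(1+\sqrt B\,|s-s'|)^5}\,ds\,ds'\le C(1+a)^{10}B^{-3/2}.$$

In the third term, replace $f,h,\tilde h$ by $C\phi$ and use $\int_0^\infty\phi(\sqrt\xi)\,d\xi\le(1+a)^5$. By (17) and (18), the contribution is at most $[C(1+a)^5]^{k+1}/k!$.

Since $a^2\le2\log B$ and $k\ge\sqrt B$, each contribution is at most $C/B$. Eq. (16) now gives $|Q^\nu(x)-Q_N(x)|\le C\epsilon$, which completes the proof of Eq. (7).

**Average of $\lambda_{\min}$:** Eq. (12), with $\tau=N$, applies both to $\nu$ and to the uniform ensemble. Combining it with Eq. (7), we get
$$|N^3\langle\lambda_{\min}\rangle_\nu-1|\le C\int_0^\infty\min(\epsilon,u^{-2})\,du\le C\sqrt\epsilon.$$

## V. Conclusion

We have found how much randomness is needed to guarantee the minimum eigenvalue law of [2] for complex states. Exact agreement with the uniform ensemble on $\lfloor 2N/7\rfloor$ copies does not force even one state of full Schmidt rank. From $t=N$ on, the worst error in the distribution is of order $\sqrt{N/t}$ up to $t=N^2$, and of order $N^{3/2}/t$ afterwards.

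The two ends of the entanglement spectrum thus behave very differently. A design order proportional to the number of qubits fixes the size of the largest eigenvalue [6], while an exponential order is necessary for the smallest.

The largest order at which a design can consist entirely of rank-deficient states lies between $\lfloor2N/7\rfloor$ and $N-1$, and we have not determined it exactly. We do not claim that the rate $\sqrt\epsilon$ for the average is optimal. Our constructions use the squared Vandermonde factor, so the real states also treated in [2] remain open.

## Appendix A: A density bound at fixed trace

We prove Eq. (15) for $0<x<1/3$. Regard $F=p\Delta^2$ as a polynomial in $\lambda_1,\dots,\lambda_{N-1}$, normalized to have unit integral over the simplex. Put $r_i=1-\lambda_1-\dots-\lambda_i$, with $r_0=1$.

Starting from $g_{N-1}=F$ and $b_{N-1}=0$, define polynomials $g_i,b_i$ in $\lambda_1,\dots,\lambda_i$ by
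$$g_{i-1}=\int_0^{r_{i-1}}g_i\,d\lambda_i,\qquad b_{i-1}=\int_0^{r_{i-1}-x}b_i\,d\lambda_i+\frac{2\sqrt x}\kappa(r_{i-1}-2x)\,g_i\big|_{\lambda_i=x}.$$
Their degrees are at most $t+N(N-1)+N-1<\kappa$. On the region $D_i=\{\lambda_1,\dots,\lambda_i\ge0,\ r_i\ge x\}$, the recursion gives
$$b_i=\frac{2\sqrt x}\kappa\sum_{j=i+1}^{N-1}\int(r_j-x)\,\delta(\lambda_j-x)\,F\,d\lambda_{i+1}\cdots d\lambda_{N-1},\tag{A1}$$
where the integration is restricted to the simplex. In particular $b_i=0$ when $\lambda_i=x$, because $F$ vanishes when two eigenvalues coincide.

We show by downward induction that $b_i\le g_i$ on $D_i$. This is clear for $i=N-1$. On $D_{i-1}$ we have
$$g_{i-1}-b_{i-1}\ge\int_0^{r_{i-1}-x}(g_i-b_i)\,d\lambda_i-\frac{2\sqrt x}\kappa(r_{i-1}-2x)\,g_i\big|_{\lambda_i=x}.$$
The integrand is nonnegative by induction. If $r_{i-1}\le2x$, the right side is therefore nonnegative. Otherwise, apply (14) to $g_i-b_i$ at $z=x$, with $Y=r_{i-1}-x$ and $k=\kappa$. Since $\sqrt{r_{i-1}-2x}\ge r_{i-1}-2x$, the right side is again nonnegative.

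Thus $b_0\le g_0=1$. In (A1) we have $r_j=\lambda_{j+1}+\dots+\lambda_N$. Given $\lambda_j=x$, each other eigenvalue has mean $(1-x)/(N-1)$ under $F$, by symmetry. Hence
$$1\ge b_0=\frac{2\sqrt x}\kappa\,\frac{\varrho_p(x)}N\Big[\frac N2(1-x)-(N-1)x\Big]\ge\frac{\sqrt x\,(1-3x)}\kappa\,\varrho_p(x).$$

## Appendix B: The tail of $\lambda_{\min}$ in an arbitrary design

We prove Eq. (12). We may assume $0<x\le1/N$ and $\tau\ge16$, since otherwise the bound is trivial.

We first work in the Wishart ensemble. For $a>0$, let $S=S_a=\sum_ia/(y_i+a)$. Integrate by parts along the vector field with components $y_i/(y_i+a)$. There is no boundary term, and for smooth $\Phi$ we obtain the loop equation
$$\big\langle(S^2+aS-Na)\,\Phi(S)\big\rangle=\big\langle\Gamma\,\Phi'(S)\big\rangle,\qquad0\le\Gamma=\sum_i\frac{a^2y_i}{(y_i+a)^3}\le\frac S4.$$

Let $\sigma=\sigma_a$ be the positive root of $\sigma^2+a\sigma=Na$, so that $\sqrt{Na}-a/2\le\sigma\le\sqrt{Na}$. Choose $\Phi=(S-\sigma)^{2k-1}/(S+\sigma+a)$. Then $|\Phi'|\le2k(S-\sigma)^{2k-2}/(S+\sigma+a)$, and the loop equation gives
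$$\langle(S-\sigma)^{2k}\rangle\le\frac k2\langle(S-\sigma)^{2k-2}\rangle.$$
In particular $\|S_a-\sigma_a\|_4\le1$, where $\|\cdot\|_4$ is the $L^4$ norm in the Wishart ensemble.

Now take $a=N^2x/16\le N/16$, and put
$$f(y)=\frac{3a}{y+a}-\frac{4a}{y+4a}=\frac{a(8a-y)}{(y+a)(y+4a)},\qquad M=3\sigma_a-\sigma_{4a}\ge\frac12\sqrt{Na}.$$
Then $|f|\le2$ on $[0,\infty)$, and $\|\sum_if(y_i)-M\|_4\le4$.

We replace $f$ by a polynomial of the same sign. Let $j=\lfloor\tau/16\rfloor$ and $Y=64N$. With $T_j$ the Chebyshev polynomial, define
$$\pi_b(y)=\frac{T_j(1-2y/Y)}{T_j(1+2b/Y)},\qquad g=f\,(1-\pi_a)^2(1-\pi_{4a})^2.$$
Since $\pi_b(-b)=1$, the poles cancel. So $g$ is a polynomial of degree less than $4j$, and $g\le0$ on $[8a,\infty)$.

Put $\eta=1/(1+2j^2a/Y)$. We have $T_j(1+u)\ge1+j^2u$ for $u\ge0$. On $[0,Y]$ this gives $|\pi_a|,|\pi_{4a}|\le\eta$, and hence $|g-f|\le15\eta|f|$. Moreover,
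$$\Big\|\sum_i|f(y_i)|\Big\|_4\le\|3S_a+S_{4a}\|_4\le5\sqrt{Na}+4.$$

If $y_{\max}>Y$, then $\sum_i|g(y_i)-f(y_i)|\le30N(4y_{\max}/Y)^{4j}$. Since $16j\le N$, Eq. (8) with $k=N$ bounds the contribution of this event to the fourth moment by $CN^52^{-N}\le C$. Altogether,
$$\Big\|\sum_ig(y_i)-M\Big\|_4\le C\big(1+\eta\sqrt{Na}\big).$$

The fourth power of $\sum_ig(y_i)-M$ has degree at most $\tau$. It therefore has the same average when $y=G\lambda$ with $\lambda$ drawn from the design. It is at least $M^4$ whenever $y_{\min}\ge8a=N^2x/2$. Finally, $G\ge N^2/2$ with probability at least $\frac12$, by Cantelli's inequality. Thus
$$\frac12Q^\nu(x)\le\mathrm{Prob}_\nu[y_{\min}\ge8a]\le C\big[(Na)^{-2}+\eta^4\big]\le C\Big(\frac N{\tau^2a}\Big)^2,$$
which is Eq. (12).
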